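# Leaf Stripping and Greedy Likelihood on General Attachment Trees and Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly when the root of a growing tree can be found by repeatedly deleting leaves. Suppose that a vertex of degree $k$ attracts newcomers with weight $f(k)$, where $f$ is any function bounded away from zero. Leaf stripping gives confidence sets of size independent of the tree if and only if $\sum_{i\le k}1/f(i)$ grows at least logarithmically. The same criterion holds when one random leaf is deleted at a time. We find the error probability of both algorithms up to constant factors for uniform, sublinear and affine attachment trees, and for preferential attachment graphs. This answers both questions posed by Addario-Berry, Brandenberger, Briend, Broutin and Lugosi. We also exhibit attachment rules for which leaf stripping succeeds and Jordan centrality fails.

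## 1. Introduction

Haigh [14] asked how the first vertex of a growing random tree can be recognized from the shape of the tree. Bubeck, Devroye and Lugosi [10] showed that, for uniform and preferential attachment, it can be located with probability $1-\varepsilon$ within a set whose size depends only on $\varepsilon$. Sharper and more general results appear in [2, 6, 7, 11].

Addario-Berry, Brandenberger, Briend, Broutin and Lugosi [1] proved that in a uniform attachment tree such a set, of size polynomial in $1/\varepsilon$, is obtained by deleting all leaves over and over. They left two problems open.

- The first is to analyze this procedure on preferential attachment trees and graphs, where it is the peeling algorithm of Sreedharan, Magner, Grama and Szpankowski [19].
- The second is the conjecture that the greedy likelihood algorithm of Navlakha and Kingsford [15] performs comparably. On a uniform attachment tree, this algorithm deletes one random leaf at a time.

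The proof in [1] uses a symmetry special to uniform attachment, together with precise asymptotics for the height. We solve both problems by methods that need neither, and we characterize the attachment rules for which the two algorithms work.

Fix $f:\mathbb N\to(0,\infty)$ with $\inf f>0$. Let the *fitnesses* $Y_1,Y_2,\dots$ be i.i.d. with values in a compact subset of $(0,\infty)$. The tree $T_2$ is the edge $\{1,2\}$. To obtain $T_{n+1}$, join $n+1$ to a vertex $v$ of $T_n$ chosen with probability proportional to $Y_vf(\deg v)$. Vertex $1$ is the root.

**Algorithm.** Given a budget $K$, repeat the following step while more than $K$ vertices remain, and output the remaining vertices.

- *Leaf stripping:* delete all leaves.
- *Random stripping:* delete one leaf, chosen uniformly at random.

Neither algorithm needs to know the model. Write $\mathrm{err}_n(K)$ for the probability that the output on $T_n$ misses the root. All three theorems below hold for both algorithms.

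**Theorem 1.** *If*
$$\liminf_{k\to\infty}\frac1{\log k}\sum_{i=1}^k\frac1{f(i)}>0, \tag{1}$$
*then there are $c,C>0$ such that $\mathrm{err}_n(K)\le CK^{-c}$ for all $n$ and $K$. If (1) fails, there is $c>0$ such that $\limsup_n\mathrm{err}_n(K)\ge c$ for every $K$.*

No monotonicity or regularity of $f$ is assumed. Condition (1) holds whenever $f(k)=O(k)$ and fails whenever $f(k)/k\to\infty$. It covers the Bianconi–Barabási model [9] with fitnesses as above, including its condensation phase.

For the usual attachment rules we obtain the exact order of the error.

**Theorem 2.** *Let $Y_v\equiv1$ and suppose that $f(k)\ge f(1)$ for all $k$. Suppose that*
$$\rho(\theta)=\sum_{k\ge1}\prod_{i=1}^k\frac{f(i)}{f(i)+\theta}$$
*belongs to $(1,\infty)$ for some $\theta>0$, and let $\lambda$ solve $\rho(\lambda)=1$. Then there are $c,C>0$ such that, for all $K$,*
$$cK^{-f(1)/\lambda}\le\liminf_n\mathrm{err}_n(K)\le\sup_n\mathrm{err}_n(K)\le CK^{-f(1)/\lambda}.$$

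For $f\equiv1$ we have $\lambda=1$. Thus greedy likelihood and leaf stripping both need a budget of order $1/\varepsilon$ to achieve error $\varepsilon$, which proves the conjecture of [1]. For $f(k)=k+\delta$ with $\delta>-1$, the budget has order $\varepsilon^{-(2+\delta)/(1+\delta)}$. The theorem also applies to every nondecreasing $f$ with $f(k)=o(k)$.

For graphs, fix $m\ge2$ and $\beta\ge0$. Let $G_2$ consist of $m$ parallel edges between $1$ and $2$. Each new vertex sends $m$ edges, one after another, to older vertices. Each edge chooses $v$ with probability proportional to the current value of $1+\beta(\deg v-m)$. The case $\beta=1/m$ is the Barabási–Albert rule, and $\beta=0$ is uniform attachment. On $G_n$, a "leaf" is a vertex of degree at most $m$, with edges counted with multiplicity. Leaf stripping is then peeling.

**Theorem 3.** *Let $\gamma=m/(1+\beta m)$. There are $c,C>0$ such that, on $G_n$,*
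$$cK^{-\gamma}\le\mathrm{err}_n(K)\le CK^{-\gamma}\qquad\text{for all }K\ge1\text{ and }n\ge8K+2.$$

The standard general-purpose method for trees is *Jordan centrality*, which prefers vertices whose removal leaves a small largest component. It does not work in the generality of Theorem 1.

**Proposition 4.** *There is $f\ge1$ satisfying (1) with the following property. With $Y_v\equiv1$, along a sequence of values of $n$, the rank of the root under Jordan centrality tends to infinity in probability.*

**Remarks.**

- The closest earlier results for general $f$ concern other algorithms. Banerjee and Bhamidi [6] analyze Jordan centrality assuming that $\rho$ takes a value in $(1,\infty)$ and that $\limsup f(k)/k<\lambda$. They determine the exponent of the budget for uniform and affine rules, and place it in $[1,2]$ for sublinear rules. Banerjee and Huang [7] obtain the exponents of Theorems 2 and 3 for degree centrality, up to factors $\varepsilon^{-o(1)}$, under hypotheses that include $\sum_kf(k)^{-2}<\infty$.
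- Our lower bounds concern the two stripping algorithms only. Smaller confidence sets are available for uniform attachment trees [2] and Barabási–Albert trees [11].
- The main step is Proposition 7, a uniform lower bound on the increments of the expected minimum of a branching random walk. The fine asymptotics of [4, 5] require a critical exponential tilt, which we do not assume. As a by-product, under (1) there are numbers $h_n$ such that
$$\mathbf P\{|\mathrm{ht}(T_n)-h_n|>k\}\le Ce^{-ck}\qquad\text{for all }n,k. \tag{2}$$
Tightness of the height is known for uniform attachment [3], and for weighted recursive and affine trees [17].

### 1.1. Notation

We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$ and $x\wedge y=\min(x,y)$, and $\mathrm{ht}$ denotes height. The positive constants $c,C$ may change from line to line. They depend only on the model and on parameters that have been fixed. For trees we rescale so that $Y_v\in[1,Y^*]$, and put
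$$a=\inf f,\qquad \bar a=Y^*f(1),\qquad p=1-e^{-a}.$$

## 2. Preliminaries

### 2.1. Deletion times

This subsection covers both trees ($m=1$) and graphs. Give each vertex $v$ a *delay* $w_v$, and delete $v$ exactly $w_v$ time units after its degree is first at most $m$. Unit delays give leaf stripping. Independent standard exponential delays give random stripping, by lack of memory.

Let $\mathrm{rk}$ be the number of vertices present just before the root is deleted, so that $\mathrm{err}_n(K)=\mathbf P\{\mathrm{rk}>K\}$. Direct each edge towards its older endpoint and define, with $\max\emptyset=0$,
$$L(v)=w_v+\max\{L(u):u\ge3,\ u\to v\}.$$

**Lemma 5.** *We have $\#\{v:L(v)\ge L(1)\}\le\mathrm{rk}\le\#\{v:L(v)\ge L(1)\wedge L(2)\}$.*

*Proof.* Let $D$ be the deletion time of the root. By induction on the deletions, before time $D$ each present vertex $v\ge2$ keeps its $m$ outgoing edges, and its delay starts when its last in-neighbour is deleted. So $v$ is present just before $D$ if and only if $L(v)\ge D$.

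If the root is present at time $L(1)-w_1$, its only possible neighbour is then vertex $2$. Hence $D\le L(1)$. If $D<L(2)$, the root keeps its $m$ edges from $2$, and $D=L(1)$. Thus $L(1)\wedge L(2)\le D\le L(1)$. ∎

### 2.2. Embedding in a branching process

We use the standard continuous-time embedding; see [18]. Start from one individual $\varnothing$. An individual $u$ with $k-1$ children gives birth at rate $Y_uf(k)$, and carries an independent delay $w_u$. Let $\sigma_u$ be the birth time of $u$ and $|u|$ its depth. Let $Z(t)$ be the population at time $t$, and $\tau_n$ the first time it equals $n$.

Given $Y_\varnothing$, the time $X$ of the first birth is exponential with rate in $[a,\bar a]$. It is independent of $(\sigma_u-X)_{u\ne\varnothing}$.

Take two independent copies of the process, marked by superscripts $1$ and $2$, and join their ancestors by an edge. At the first time $t_n$ when there are $n$ individuals in total, we see $T_n$. Clearly
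$$\tau^1_{\lceil n/2\rceil}\wedge\tau^2_{\lceil n/2\rceil}\le t_n\le\tau^2_n. \tag{3}$$

Let $\xi_\theta=\sum_{|u|=1}e^{-\theta\sigma_u}$, let $\rho(\theta)=\mathbf E\xi_\theta$, and let $\lambda=\inf\{\theta:\rho(\theta)\le1\}\in[a,\infty]$. This extends the notation of Theorem 2. Put $\Phi_k=\sum_{i\le k}1/f(i)$. By concavity of the logarithm, the birth time $\sigma_k$ of the $k$-th child of $\varnothing$ satisfies
$$e^{-\theta\Phi_k}\le\mathbf Ee^{-\theta\sigma_k}\le\Big(1+\frac{\theta}{aY^*}\Big)^{-a\Phi_k}.$$
Since $\Phi_k$ increases, it follows that **condition (1) is equivalent to $\lambda<\infty$**. In that case $\mathbf E\xi_\theta^2\le2\sum_kk\,\mathbf Ee^{-\theta\sigma_k}\to0$ as $\theta\to\infty$. For large $\theta$, Minkowski's inequality therefore gives
$$\Big\|\sum_ue^{-\theta\sigma_u}\Big\|_2\le\sum_{d\ge0}\|\xi_\theta\|_2^d<\infty. \tag{4}$$
In particular the process does not explode: $Z(t)<\infty$ for all $t$.

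We use the following theorem of Doney [13] and Nerman [16]. Consider a Crump–Mode–Jagers process with nonlattice reproduction, in which every individual has a child. *If $\rho(\lambda)=1$, $\rho$ is finite near $\lambda$, and $\xi_\lambda\in L^r$ for some $r>1$, then $e^{-\lambda t}Z(t)$ converges in $L^1$ to an almost surely positive limit.*

Apply this after restricting each individual to a large fixed number of children. Whether or not $\lambda$ is finite, for each $0<\lambda'<\lambda$ we obtain $c>0$ such that
$$\mathbf P\{Z(y)\ge ce^{\lambda'y}\}\ge3/4\qquad\text{for all }y\ge0. \tag{5}$$

### 2.3. Tail bounds on hitting times

Call a finite, nonnegative function $H$ of the branching process *hereditary* if $H\le\sigma_u+H_u$ for all $u$. Here $H_u$ is the same function of the process descending from $u$. For instance, $\tau_n$ is hereditary. The idea that such an inequality forces tightness is due to Dekking and Host [12].

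**Lemma 6.** *Fix $0<\lambda'<\lambda$. Let $H$ be hereditary, with distribution function $F$. Then $b=\mathbf EH$ is finite, and with $C$ independent of $H$:*

1. *$\mathbf P\{H>b+y\}\le Ce^{-ay}$ and $F(b-y)\le Ce^{-\lambda'y}$ for all $y$;*
2. *$e^{\lambda'(t'-t)}F(t)\le Ce^{\lambda'(t'-b)^+}F(t')$ for all $t\le t'$.*

*Proof.* Each individual present at time $y$ has its next child within one time unit with conditional probability at least $p$, independently of the others. These children start independent copies of the process. Hence
$$1-F(t+y+1)\le\mathbf E(1-pF(t))^{Z(y)}. \tag{6}$$

Let $b'$ be the smallest median of $H$. By comparison with a Yule process, $Z(y)$ dominates a geometric variable of mean $e^{ay}$. Taking $t=b'$ in (6) gives $\mathbf P\{H>b'+y\}\le Ce^{-ay}$.

Next, (5) and (6) give $F(t')\ge\min\{1/2,\,ce^{\lambda'(t'-t)}F(t)\}$ for $t\le t'$. Letting $t'\uparrow b'$ shows that $F(t)\le Ce^{-\lambda'(b'-t)}$, a bound that is trivial for $t\ge b'$. These two inequalities give part 2 with $b'$ in place of $b$. Finally, the two tail bounds imply $|b-b'|\le C$. ∎

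The first two children of $\varnothing$ start independent copies of the process, so Lemma 6 also gives
$$\mathbf E\tau_{2k}-\mathbf E\tau_k\le C. \tag{7}$$

Assume now that the process does not explode. Let $S(u)$ be the sum of the delays on the path from $\varnothing$ to $u$, both ends included. For integers $x\ge0$ put
$$\mathcal G_x=\{u:S(u)-w_u\le x<S(u)\},\qquad B(x)=\min_{u\in\mathcal G_x}\sigma_u.$$
For either kind of delay, the sets $\mathcal G_x$ are the generations of a branching random walk with positions $\sigma_u$. For exponential delays this follows from lack of memory, and an individual may belong to several consecutive generations.

Let $\mu$ be the intensity measure of the positions in $\mathcal G_1$, and let $\varphi(\theta)=\int e^{-\theta s}\mu(ds)$. Summing over depths gives $\varphi=\rho$ for unit delays and $\varphi=e^{\rho-1}$ for exponential delays.

The time $B(x)$ is hereditary. Write $F_x$ for its distribution function and $b(x)$ for its mean. By considering the descendants of the earliest particle of $\mathcal G_x$, we see that $B(x+j)-B(x)$ is bounded by a copy of $B(j)$ independent of $B(x)$. Following first children shows that $b(1)\le1/a$. Thus
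$$F_{x+j}(t+t')\ge F_x(t)F_j(t'),\qquad0\le b(x+1)-b(x)\le1/a. \tag{8}$$

Finally, let
$$N(x,t)=\#\{u:\sigma_u+B_u(x)\le t\}.$$
In $T_n$, exactly $N^i(x,t_n)$ vertices of the $i$-th copy satisfy $L(v)>x$. Moreover, $L(i)>x$ if and only if $B^i(x)\le t_n$.

## 3. Proof of Theorem 1

We assume (1) until Section 3.4. Lemma 6 says that the time at which a given height is reached is concentrated. We need to know in addition that the height does not increase by a large amount in a short time.

**Proposition 7.** *There is $c_0>0$ such that $b(x+j)-b(x)\ge c_0j-C$ for all $x,j\ge0$.*

We first deduce the positive half of the theorem, and prove the proposition in Section 3.3.

### 3.1. The number of surviving vertices

Define $g_K(s)=\sup_x\mathbf P\{N(x,b(x)+s)\ge K\}$.

**Lemma 8.** *For all $s\in\mathbb R$ and $K\ge1$, we have $g_K(s)\le Ce^{as/2}K^{-c}$.*

*Proof.* Let $t=b(x)+s$ and let $z\ge1$ be an integer. The individuals counted by $N(x,t)$ form a tree $\mathcal S$, which contains $\varnothing$ unless it is empty. Lemma 6 and Proposition 7 give
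$$F_{x+z}(t+1+c_0z/2)\le Ce^{as/2-cz}. \tag{9}$$

Let $\pi=F_1(c_0/2)>0$ and $\ell=\lceil1/(p\pi^z)\rceil$. Suppose that $\mathcal S$ has at least $\ell$ childless vertices. Then at least $\ell$ distinct individuals $v$ born by time $t$ have $S(v)>x$. By (8), each of them, independently and with probability at least $p\pi^z$, has a next child $v'$ born by time $t+1$ with $B_{v'}(z)\le c_0z/2$. So $B(x+z)\le t+1+c_0z/2$ with conditional probability at least $1/2$.

Suppose instead that $\mathcal S$ has a vertex at depth $2z$. The lexicographically first such vertex is determined without looking at the delays at smaller depths. The delays of its $2z$ strict ancestors add up to at least $z$ with probability at least $1/2$, and in that case $B(x+z)\le t$.

If neither event occurs, then $|\mathcal S|<2z\ell$. By (9), $\mathbf P\{|\mathcal S|\ge2z\ell\}\le Ce^{as/2-cz}$. For large $K$, take $z$ to be a small multiple of $\log K$. For bounded $K$, use $\mathbf P\{\mathcal S\neq\emptyset\}=F_x(t)\le Ce^{as/2}$. ∎

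### 3.2. Survival of the root

**Lemma 9.** *For each $\delta\in(0,1)$ there is $C$ such that, for all $n$ and $K$,*
$$\mathrm{err}_n(K)\le C\sum_{s\in\mathbb Z}e^{-as^+}g_K(s)^{1-\delta}.$$

*Proof.* If $L(1)\le L(2)$ and $x<L(1)\le x+1$, then Lemma 5 gives $\mathrm{rk}\le1+N^2(x,t_n)$. The upper bound in Lemma 5 is symmetric in the two copies, so
$$\mathrm{err}_n(K)\le2\sum_{x\ge0}\mathbf P\{B^1(x+1)>t_n,\ N^2(x,t_n)\ge K\}.$$

The time $t_n$ depends on both copies. To separate them, let $\bar t=\mathbf E\tau_n$ and
$$\Delta_1=(\bar t-\tau^1_{\lceil n/2\rceil})^+,\qquad\Delta_2=(\bar t-\tau^2_{\lceil n/2\rceil})^++(\tau^2_n-\bar t)^+.$$
By (3), $|t_n-\bar t|\le\Delta_1+\Delta_2$. By Lemma 6 and (7), there is $\kappa>0$ with $\mathbf Ee^{\kappa\Delta_i/\delta}\le C$. Splitting according to $y=\lceil t_n-\bar t\rceil$, we get
$$\mathrm{err}_n(K)\le C\sum_{y\in\mathbb Z}e^{-\kappa|y|}\sum_{x\ge0}\mathbf E\big[e^{\kappa\Delta_1};B^1(x+1)>\bar t+y-1\big]\;\mathbf E\big[e^{\kappa\Delta_2};N^2(x,\bar t+y)\ge K\big].$$

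Put $s=\lceil\bar t+y-b(x)\rceil$. The birth times are increasing functions of independent variables, namely the standard exponential variables driving the births and the $1/Y_u$. Given the delays, $B^1(x+1)$ increases in these variables and $\Delta_1$ decreases. Also, $\Delta_1$ does not depend on the delays. By Harris's inequality, Lemma 6 and (8), the first expectation is at most $Ce^{-as^+}$.

By Hölder's inequality, the second expectation is at most $Cg_K(s)^{1-\delta}$. By Proposition 7, for fixed $y$ each value of $s$ comes from a bounded number of values of $x$. ∎

Lemmas 8 and 9, with $\delta=1/2$, give $\mathrm{err}_n(K)\le CK^{-c}$.

They come with a proof of (2). Use unit delays, and let $h_n$ be the least $x$ with $b(x)\ge\bar t$. If $|\mathrm{ht}(T_n)-h_n|>k$, then either $B^i(h_n+k)\le t_n$ for some $i$, or $k<h_n$ and $B^2(h_n-k)>t_n$. Each event has probability at most $Ce^{-ck}$, by Proposition 7, Lemma 6 and the exponential tails of $t_n-\bar t$.

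### 3.3. Proof of Proposition 7

For $v\in\mathcal G_x$, let $d_1,\dots,d_x$ be the steps of the branching random walk along the ancestral line of $v$, listed *backwards* from $v$. Let $r_j(v)=d_1+\dots+d_j$. Call the earliest particle $v^*$ of $\mathcal G_x$ the *leader*; it is almost surely unique.

We will find $\eta>0$ and $z\in\mathbb N$ such that
$$\mathbf P\{r_z(v^*)<\eta\}\le1/2\qquad\text{for all }x\ge z. \tag{10}$$
Since $B(x)-B(x-z)\ge r_z(v^*)$, this proves the proposition with $c_0=\eta/(2z)$.

The plan is to examine the longest final portion of the leader's path whose average step is small. We show that a positive fraction of its steps are not tiny. We then show that its steps are nearly exchangeable, because the side branches there are too late to compete with the leader.

**Choice of constants.** Fix $\theta$ such that $\varphi(\theta)<1$ and (4) holds. We claim that, for some $C_1$,
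$$\mathbf E\sum_{u\ne u'\in\mathcal G_1}\mathbf 1_{\{\sigma_u\in ds\}}e^{-\theta\sigma_{u'}}\le C_1e^{C_1s}\mu(ds). \tag{11}$$
Indeed, two distinct members of $\mathcal G_1$ both differ from $\varnothing$. Integrating over $X$, we see that the left side has density at most
$$\bar ae^{\theta s}\,\mathbf E\Big(\sum_{u\ne\varnothing}e^{-\theta(\sigma_u-X)}\Big)^2\le Ce^{\theta s}.$$
On the other hand, the first child of $\varnothing$ lies in $\mathcal G_1$ with probability at least $1/e$. Hence $\mu(ds)\ge e^{-1}ae^{-\bar as}ds$, and (11) follows.

Take $\alpha=1/l$, where $l$ is an integer so large that $pl>e^\lambda$ and
$$\varphi(\theta)e^{2\alpha(\theta+C_1)}<1. \tag{12}$$
There is $q>\mu(\{0\})$ such that
$$F_j(\alpha j)\ge c\,(qe^{\lambda\alpha})^j\qquad\text{for all }j. \tag{13}$$
For unit delays this holds because $\mu(\{0\})=0$ and $F_j(\alpha j)\ge F_1(\alpha)^j$. For exponential delays we have $\mu(\{0\})=F_1(0)=1/e$, and the first child alone gives $F_l(1)\ge ple^{-l}$. By (8), we may take $q=e^{-1}(ple^{-\lambda})^{1/l}$.

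Call a list of $j$ steps *idle* if fewer than $\eta j$ of them are at least $\eta$. Since $\mu([0,\eta))\downarrow\mu(\{0\})$ as $\eta\downarrow0$, we can fix $\eta\in(0,\alpha)$ and $q_1<q$ so that
$$\sum_{i<\eta j}\binom ji\mu([0,\eta))^{j-i}\le q_1^j\qquad\text{for all }j\ge1. \tag{14}$$

**Step 1: idle endings are unlikely.** For $2\le J\le x$, let $E_J$ be the event that $r_J(v^*)>\alpha J$ and that the steps $d_1,\dots,d_{J-1}$ of $v^*$ are idle. We show that
$$\mathbf P(E_J)\le Ce^{-cJ}. \tag{15}$$

Let $\delta>0$. We have $r_J(v^*)\le B(x)-B(x-J)$, which is bounded by a copy of $B(J)$. By Lemma 6,
$$\mathbf P\{r_J(v^*)>b(J)+\delta J\}\le Ce^{-a\delta J}.$$

For a walk run for $J$ generations, let $A$ be the event that $\alpha J<B(J)\le b(J)+\delta J$ and that the steps $d_1,\dots,d_{J-1}$ of its leader are idle. Take $\lambda'<\lambda<\lambda''$ and $r\in[\alpha J,b(J)+\delta J]$. Since $\varphi(\lambda'')\le1$, a first moment bound and (14) give
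$$\mathbf P\{A,\ B(J)\le r\}\le e^{\lambda''r}q_1^{J-1}.$$
Part 2 of Lemma 6 and (13) give
$$F_J(r)\ge c\,e^{\lambda'r-\lambda\delta J}q^J.$$
By (8), $r\le(1/a+\delta)J$. Choosing $\delta$ and $\lambda''-\lambda'$ small, we obtain
$$\mathbf P\{A,\ B(J)\le r\}\le Ce^{-cJ}F_J(r). \tag{16}$$
By the definition of $A$, this inequality extends to all $r$.

Now condition on the walk up to generation $x-J$. A particle $u\in\mathcal G_{x-J}$ is the ancestor of $v^*$ exactly when the minimum of its own $J$-generation walk lies below a threshold. The threshold is determined by the other particles, and is independent of the walk started at $u$. By (16), the probability that $u$ is this ancestor and that its walk satisfies $A$ is at most $Ce^{-cJ}$ times the probability that $u$ is this ancestor. Summing over $u$ proves (15).

**Step 2: exchanging the steps.** For $v\in\mathcal G_x$ let
$$j(v)=\max\{0\le j\le x:r_j(v)\le\alpha j\}.$$
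Let $E'$ be the event that $j(v^*)\ge z$, that the steps $d_1,\dots,d_{j(v^*)}$ of $v^*$ are not idle, and that $d_1,\dots,d_z<\eta$. We show that
$$\mathbf P(E')\le C(1-\eta)^z, \tag{17}$$
with $C$ independent of $x$ and $z$.

Consider a walk run for $j\ge z$ generations, and a Borel set $I\subset[0,\alpha j]$. The step sequences of the particles with position in $I$ have intensity $\mu^{\otimes j}$ restricted to $\{r_j\in I\}$. This measure is exchangeable and has finite mass $\mu^{*j}(I)$. Therefore
$$\mathbf E\,\#\{v\in\mathcal G_j:\sigma_v\in I,\ (d_1,\dots,d_j)\text{ not idle},\ d_1,\dots,d_z<\eta\}\le(1-\eta)^z\mu^{*j}(I). \tag{18}$$

Define the *place* of a particle as the number of particles of its generation that are at least as early. We claim that, for a constant $M$,
$$\mathbf E\,\#\{v\in\mathcal G_j:\sigma_v\in I,\ v\text{ has place at most }M\}\ge\tfrac14\mu^{*j}(I). \tag{19}$$

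Under the normalized intensity, $(r_i/i)_{i\le j}$ is a nonnegative reverse martingale with mean at most $\alpha$. By Doob's inequality, at least half the mass lies on sequences with $r_i\le2\alpha i$ for all $i$.

For such a sequence, count the particles $v'\ne v$ with $\sigma_{v'}\le\sigma_v$ according to the number $i$ of generations back to the last common ancestor. Bound the indicator of $\sigma_{v'}\le\sigma_v$ by $e^{\theta(r_i(v)-r_i(v'))}$. By (11), the intensity of such pairs is at most $\mu^{\otimes j}$ times
$$\sum_{i\le j}C_1e^{C_1d_i+\theta r_i}\varphi(\theta)^{i-1}\le\sum_{i\ge1}C_1e^{2\alpha(\theta+C_1)i}\varphi(\theta)^{i-1}=:M_0.$$
This is finite by (12). Markov's inequality gives (19) with $M=2M_0+1$.

Return to generation $x$. For $u\in\mathcal G_{x-j}$, let $I_{j,u}$ be the set of $r\in[0,\alpha j]$ with the following property: a descendant $v\in\mathcal G_x$ of $u$ with $r_j(v)=r$ would have $j(v)=j$, and would precede every particle of $\mathcal G_x$ not descending from $u$. This set is independent of the walk started at $u$. By (18),
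$$\mathbf P(E')\le(1-\eta)^z\sum_{j=z}^x\mathbf E\sum_{u\in\mathcal G_{x-j}}\mu^{*j}(I_{j,u}).$$

By (19), the double sum is at most four times the expected number of triples $(j,u,v)$ in which $v$ descends from $u$, satisfies $r_j(v)\in I_{j,u}$, and has place at most $M$ among the descendants of $u$. Such a particle $v$ determines $j=j(v)$ and $u$, and has place at most $M$ in the whole of $\mathcal G_x$. So there are at most $M$ triples, which proves (17).

**Step 3: conclusion.** Suppose that $r_z(v^*)<\eta$. Then $j(v^*)\ge z$, since $\eta<\alpha$. If $j(v^*)=x$, then $B(x)\le\alpha x$. By (12), this has probability at most $(e^{\theta\alpha}\varphi(\theta))^x\le e^{-cz}$.

If $j(v^*)<x$, then either $E'$ occurs or $E_J$ occurs with $J=j(v^*)+1>z$. By (15) and (17), the total probability is at most $Ce^{-cz}$. Taking $z$ large proves (10). ∎

### 3.4. Failure beyond the threshold

Assume that (1) fails, so that $\lambda=\infty$.

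Suppose first that the process explodes with positive probability. Then, with positive probability, the second copy explodes before the first has any birth, and the root is a leaf of every $T_n$. On this event, Lemma 5 gives $\mathrm{rk}\ge\#\{v:w_v\ge w_1\}$. This exceeds $K$ with conditional probability at least $1-K/n$, as required.

Suppose now that there is no explosion. Then $b(x)\to\infty$ and $\mathbf E\tau_k\to\infty$.

We first show that $b(x)=o(x)$. For every $\eta>0$ there is $j$ with $\mu^{*j}([0,\eta j])>1$. Otherwise the inequality
$$\mu([0,\eta j/2])\,\mu([0,\eta/2])^{j-1}\le\mu^{*j}([0,\eta j])$$
would give $\mu([0,t])\le Ce^{Ct}$, and hence $\lambda<\infty$. The particles that move by at most $\eta j$ in each block of $j$ generations thus form a supercritical Galton–Watson process. So $\inf_kF_{jk}(\eta jk)>0$. Lemma 6 gives $b(jk)\le\eta jk+O(1)$ as $k\to\infty$, which proves the claim.

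Choose $D\ge1$ such that $\mathbf E\tau_{2k}-\mathbf E\tau_k\le D$ for all $k$, and $\mathbf P\{|H-\mathbf EH|>D\}\le1/10$ for all hereditary $H$. Fix an integer $z\ge1$. Since $b(x)=o(x)$, there are arbitrarily large $x$ with $b(x+z)\le b(x)+1$. Take one with $b:=b(x)>D$. Choose $k$ with $b+3D\le\mathbf E\tau_k\le b+4D$, and let $n=2k$. Note that $n\to\infty$ as $x\to\infty$.

With probability at least $7/10$,
$$B^2(x+z)\le b+2D\le\tau^2_k\quad\text{and}\quad\tau^2_n\le b+6D.$$
With probability at least $4/5$, we have $B^1(x)\wedge\tau^1_k\ge b-D>0$. Postponing the first birth by $8D$, we deduce that
$$\mathbf P\{B^1(x)\wedge\tau^1_k\ge b+7D\}\ge\tfrac45e^{-8\bar aD}.$$
When both displayed events occur, (3) gives $b+2D\le t_n\le b+6D$. Hence $L(1)\le x$ and $L(2)>x+z$ with probability at least a constant $c>0$ that does not depend on $z$ or $x$. In that case $\mathrm{rk}\ge N^2(x,t_n)$, by Lemma 5.

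Given $T_n$, consider the set of vertices of the second copy with $L(v)>s$, as $s$ increases from $x$. While this set is nonempty, it loses a vertex at each integer time if the delays are unit, and at rate at least one if they are exponential. Markov's inequality therefore gives
$$\mathbf P\{N^2(x,t_n)\le K,\ L(2)>x+z\}\le K/z.$$
Thus $\limsup_n\mathrm{err}_n(K)\ge c-K/z$ for every $z$. This completes the proof of Theorem 1. ∎

## 4. Proof of Theorem 2

Here $a=f(1)$ and $\lambda<\infty$, so the results of Sections 3.1–3.3 apply. We have $\xi_\theta\in L^1$ for some $\theta<\lambda$, and $\xi_\theta\in L^2$ for large $\theta$. By Hölder's inequality, $\xi_\lambda\in L^r$ for some $r>1$. The Doney–Nerman theorem then shows that $\mathbf EZ(t)\le Ce^{\lambda t}$ and that (5) holds with $\lambda'=\lambda$.

### 4.1. The upper bound

Proposition 7 improves the lower tail in Lemma 6 beyond the growth rate of the population.

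**Lemma 10.** *There is $\theta>\lambda$ such that $F_x(b(x)-y)\le Ce^{-\theta y}$ for all $x$ and $y$.*

*Proof.* The probability measure $e^{-\lambda s}\mu(ds)$ has a finite mean $\bar s>0$. Decrease $c_0$ so that $c_0<\bar s$, and put $\delta=c_0/3$. By the law of large numbers, there is $j$ with
$$\mu^{*j}([0,(\bar s+\delta)j])>e^{\lambda(\bar s-\delta)j}.$$

Consider the Galton–Watson process of particles that move by at most $(\bar s+\delta)j$ in each block of $j$ generations. Truncate it to bounded offspring, keeping its mean above the right side. By the Paley–Zygmund inequality, each generation has at least half its mean size with probability bounded below. Therefore
$$F_{x+jk}\big(t+(\bar s+\delta)jk\big)\ge c\min\{1,\ e^{\lambda(\bar s-\delta)jk}F_x(t)\}.$$

Take $t=b(x)-(\bar s-2\delta)jk-C'$. By Proposition 7, the argument on the left is at most $b(x+jk)+C-C'$. For $C'$ large, Lemma 6 makes the left side smaller than $c$. Hence $F_x(t)\le e^{-\lambda(\bar s-\delta)jk}$ for every $k$. The lemma follows with $\theta=\lambda(\bar s-\delta)/(\bar s-2\delta)$. ∎

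Let $t=b(x)+s$ and $V=\sum_uF_x(t-\sigma_u)$. With $Z=0$ at negative times, Lemma 10 gives
$$V\le C\int_0^\infty e^{-\theta y}Z(s+y)\,dy. \tag{20}$$
Thus $\mathbf EN(x,t)=\mathbf EV\le Ce^{\lambda s}$, and $g_K(s)\le\min\{1,Ce^{\lambda s}/K\}$.

If $f$ is not constant, then $\rho(a)>1$ and so $a<\lambda$. Apply Lemma 9 with $(1-\delta)\lambda>a$. The resulting bounds on the terms decay geometrically on both sides of $s=\lambda^{-1}\log K$, and their sum is at most $CK^{-a/\lambda}$.

If $f$ is constant, take $f\equiv1$, so that $a=\lambda=1$. We use a second moment. Separating pairs of individuals according to whether one descends from the other gives
$$\mathbf EN(x,t)^2\le\mathbf EV^2+2\,\mathbf E\sum_u(|u|+1)F_x(t-\sigma_u).$$
For the Yule process and $y\ge0$, we have $\|Z(y)\|_2\le\sqrt2e^y$ and $\mathbf E\sum_{\sigma_u\le y}(|u|+1)=(1+y)e^y$. By (20) and its analogue with weights $|u|+1$,
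$$\mathbf EN(x,t)^2\le C(e^s+e^{2s}).$$
So $g_K(s)\le\min\{1,C(e^s+e^{2s})/K^2\}$, and Lemma 9 with $\delta=1/4$ gives $\mathrm{err}_n(K)\le C/K$.

### 4.2. The lower bound

As in [6, 10], we let the root remain a leaf for a long time. Let $\zeta$ be the first time at which the second copy has $2K$ childless individuals.

Each individual present at time $y$ has, independently and with probability at least $pe^{-a}$, a new child that is childless at time $y+1$. By (5) with $\lambda'=\lambda$, we get $\zeta\le\lambda^{-1}\log K+C$ with probability at least $1/2$. The root is therefore still a leaf at time $\zeta$ with probability $\mathbf Ee^{-a\zeta}\ge cK^{-a/\lambda}$.

Suppose that this happens and that $\zeta\le t_n$. The root and the $2K$ childless individuals start i.i.d. processes at time $\zeta$, and $t_n$ is a symmetric function of these processes. Their values of $L$ are therefore exchangeable. With probability at least $1/2$, at least $K$ of the other $2K$ values are at least $L(1)$, and then $\mathrm{rk}>K$ by Lemma 5. Since $\mathbf P\{\zeta\le t_n\}\to1$, the proof is complete. ∎

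## 5. Proof of Theorem 3

We use the Pólya urn structure of affine attachment, as in [8]. For $s\ge2$, let $\mathcal H_s$ be generated by the delays and by the graph obtained from $G_n$ by contracting $[s]$, with edges labelled in order of creation. The values $L(v)$ for $v>s$ are $\mathcal H_s$-measurable.

The total weight of $[s]$ does not depend on how edges are distributed inside it. This has two consequences. First, $G_s$ is independent of $\mathcal H_s$. Second, given both, the endpoints of the edges from $(s,n]$ to $[s]$ are draws from a Pólya urn with reinforcement $\beta$. The initial weights in the urn are those of $G_s$, with total
$$W_s=s+\beta m(s-2).$$
By exchangeability, we may reveal these draws in any $\mathcal H_s$-measurable order.

### 5.1. Descendants of the root

Let $D_s$ be the set of vertices of $[s]$ with a directed path to $1$ avoiding $2$, including $1$ itself. Put
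$$u_s=1-\prod_{i=0}^{m-1}\Big(1-\frac1{W_s+\beta i}\Big)=\frac\gamma s+O(s^{-2}).$$
Every vertex has weight at least $1$. So if $|D_s|=j$, vertex $s+1$ joins the set with conditional probability at least $1-(1-u_s)^j$, with equality when $j=1$. In particular,
$$cs^{-\gamma}\le\mathbf P\{|D_s|=1\}\le Cs^{-\gamma}. \tag{21}$$

**Lemma 11.** *For each $c'>0$ there is $C$ such that $\mathbf Ee^{-c'|D_t|}\le Ct^{-\gamma}$.*

*Proof.* Suppose that $|D_s|=j\ge2$. The set grows with probability at least $ju_s/(1+ju_s)$. Growth multiplies $|D_s|^{-r}$ by at most $1-r/(j+r)$. For a large fixed $r$ and all large $s$,
$$\frac{(1+ju_s)(j+r)}{jr}=\frac1j+\frac{1+ju_s}r+u_s\le\frac23.$$
So the conditional mean of $|D_{s+1}|^{-r}$ is at most $(1-3u_s/2)|D_s|^{-r}$.

Let $\zeta$ be the first $s$ with $|D_s|=2$. It follows that $\mathbf E|D_t|^{-r}\le C\,\mathbf E(1\wedge\zeta/t)^{3\gamma/2}$, which is at most $Ct^{-\gamma}$ by (21). ∎

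### 5.2. The upper bound

Fix an integer $M\ge20(1+\beta)^2m^2$. We may assume that $K$ is large. Put $k=\lfloor K/(M+1)\rfloor$ and $t=Mk$.

Let $A_s$ consist of the $k$ vertices of $(s,n]$ with the largest values of $L$, with ties broken by label. If there are fewer than $k$ vertices, take them all. Write $A=A_t$. We first show that $A$ sends many edges into $[t]$.

Let $h_s$ be the number of edges from $A_s$ to the vertex $s$, and let $Q=\sum_{t<s\le n}(h_s-1)^+$. At most $mk$ edges leave $A_s$, and vertex $s$ has weight $1$ in $G_s$. The urn description gives
$$\mathbf E\Big[\binom{h_s}j\,\Big|\,\mathcal H_s\Big]\le\frac{(mk)^j}{j!}\prod_{i=0}^{j-1}\frac{1+\beta i}{W_s}\le\Big(\frac{(1+\beta)mk}s\Big)^j.$$
Use the inequality $2^{(h-1)^+}\le1+\sum_{j\ge2}\binom hj$, and condition successively on the $\mathcal H_s$, which increase as $s$ decreases. We obtain
$$\mathbf E2^Q\le\prod_{s>t}\Big(1+\frac{2(1+\beta)^2m^2k^2}{s^2}\Big)\le e^{k/10}.$$
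Hence $\mathbf P\{Q>k/2\}\le e^{-k/5}$.

The function $L$ strictly increases along edges inside $(t,n]$. So every edge from $A$ ends in $A$ or in $[t]$. Since $A\cap(s,n]\subset A_s$, at most $\sum_{s\in A}h_s\le k+Q$ of these edges end in $A$. As $m\ge2$, on the $\mathcal H_t$-measurable event $\{Q\le k/2\}$ at least $k/2$ edges go from $A$ to $[t]$.

If $\mathrm{rk}>K\ge t+k$, then by Lemma 5 every $v\in A$ has $L(v)\ge L(1)\wedge L(2)$. By symmetry, at the cost of a factor $2$, we may assume that every $v\in A$ has $L(v)\ge L(1)$. Then no edge from $A$ ends in $D_t$.

Reveal $\lceil k/2\rceil$ of the edges from $A$ to $[t]$. Each ends in $D_t$ with conditional probability at least $|D_t|/(W_t+\beta k)\ge c|D_t|/k$. By Lemma 11,
$$\mathrm{err}_n(K)\le e^{-k/5}+2\,\mathbf Ee^{-c|D_t|}\le CK^{-\gamma}.$$

### 5.3. The lower bound

Let $t=8K+2$, and condition on a graph $G_t$ with $|D_t|=1$. In this graph the root has weight $1$, the smallest possible. Reveal the edges from $(t,n]$ to $[t]$ in decreasing order of the value of $L$ at their source.

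Fix $3\le v\le t$. With probability at least $1/2$, either no revealed edge ends in $\{1,v\}$ or the first one that does ends at $v$. Independently, $w_v\ge w_1$ with probability at least $1/2$. Hence $L(v)\ge L(1)$ with probability at least $1/4$.

The number of such $v$ is at most $8K$ and has mean at least $2K$. So it is at least $K$ with probability at least $1/8$, and then $\mathrm{rk}>K$ by Lemma 5. Now (21) gives $\mathrm{err}_n(K)\ge cK^{-\gamma}$. ∎

## 6. Proof of Proposition 4

We construct $f$ as an increasing limit, starting from $f_0\equiv1$. Suppose that $f_j\ge1$ equals $1$ outside a finite set, and that its parameter $\lambda_j$ lies in $[1,2)$. Fix $\lambda_j<\theta<\theta'<2$. For large $k$ and $H$, let $n=\lfloor(1+\theta)^k\rfloor$. Define $f_{j+1}=H$ on $(k,k+n]$, and $f_{j+1}=f_j$ elsewhere.

Whatever the value of $H$, this change increases $\rho(\theta')$ by $O(n(1+\theta')^{-k})=o(1)$ as $k\to\infty$. So $\lambda_{j+1}<2$ for large $k$. By monotone convergence the limit $f$ has $\rho(2)\le1$, and it satisfies (1).

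Let $\zeta$ be the first time at which some individual, the *hub*, has $k$ children. Until then the processes for $f_j$ and $f_{j+1}$ agree. Put $u=1/(1+\lambda_j)$. A newborn has $k$ children by age $uk$ with probability at least
$$\mathbf P\{\mathrm{Poisson}(uk)\ge k\}=e^{-k(u-1-\log u)+o(k)}.$$
Apply (6) with $y=k(u-1-\log u)/\lambda_j+o(k)$, together with the Doney–Nerman theorem. With probability tending to one as $k\to\infty$,
$$\zeta\le\frac{\log(1+\lambda_j)}{\lambda_j}\,k+o(k)\le\frac{3k}4,$$
and the population at time $\zeta$ is at most $(1+\lambda_j)^{k+o(k)}<n/3$.

Under $f_j$, the expected number of individuals of depth at most $j$ born by time $k$ is $O(k^j)$. Each has $k$ children by age $3k/4$ with probability exponentially small in $k$. So, with probability tending to one, the hub is at distance more than $j$ from the root.

For $H$ large enough, also with probability tending to one, all remaining vertices of $T_n$ attach to the hub. Removing the root then leaves a component with more than $2n/3$ vertices. Removing any other vertex on the path from the root to the hub leaves a strictly smaller largest component.

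We can thus choose $k$ and $H$ so that the Jordan rank of the root in $T_n$ exceeds $j$ with probability at least $1-1/(j+1)$. Later modifications are made at degrees above $k+n$, so they do not change the law of $T_n$. ∎
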